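# Joint Multimodal Losses Need Only the Leading Canonical Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

On Gaussian data, contrastive alignment, match/no-match prediction, and latent-space prediction are known to reduce to canonical correlation analysis. This reduction assumes quadratic losses and linear heads, together with either a spectral condition or a restricted encoder class. What remains when these assumptions are dropped? We show that, for any pair loss of at most quadratic growth, arbitrary whitened encoders of width $m$ do as well on the top $m(m+3)$ canonical variates as on the full data. This holds for every spectrum, and the number $m(m+3)$ cannot be lowered. For the quadratic match loss with unrestricted encoders, the optimum is never linear. It nevertheless needs only the top $m(m+5)/2$ variates, and only the top $m$ when there is a spectral gap and negatives are weighted heavily enough. For the original finite-batch CLIP and SigLIP losses, we bound the cost of keeping only the top $K$ variates, independently of the data dimension.

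## 1 Introduction

Vision-language models learn by comparing the embedding of an image with that of its caption. CLIP [2] makes the comparison through a softmax, SigLIP [3] through a binary classifier, and VL-JEPA [4] through a predictor. The encoders are nonlinear and can use any direction of their input. Which directions does the training objective need?

Cheng et al. [1] answer this for quadratic surrogates of the three objectives, which they call *joint* objectives. With linear encoders, all three perform canonical correlation analysis (CCA). Their Theorem 1 states that, on Gaussian data, the linear solution stays optimal among nonlinear whitened encoders, subject to three restrictions. The loss is quadratic with a linear or bilinear head. For alignment and latent prediction, the canonical correlations satisfy $\rho_m>\rho_1^2$. For match, the encoders are *block-structured*: each canonical variate enters through a single Hermite polynomial.

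That theorem says both that optimal encoders can be linear and that they need only the leading canonical variates. We show that the first conclusion fails without the restrictions, while the second survives with a larger, sharp count.

Our contributions are:

- A reduction to the top $m(m+3)$ variates for general pair losses, nonlinear heads, and measurable encoders, with no spectral condition and with a matching lower bound (Section 2).
- An analysis of the match loss without block structure, including a stability inequality and an explicit regime in which the top $m$ variates suffice (Section 3.1).
- A dimension-free bound for the original CLIP and SigLIP losses (Section 3.2).
- Clean-recovery guarantees for nonlinear encoders and arbitrarily distributed nuisance (Section 4).

The proofs adapt a translation argument from the theory of Gaussian noise stability [11–13]. Appendix A.1 describes what we take from that work and what we add.

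## 2 Whitened Joint Objectives Need Only $m(m+3)$ Canonical Variates

Let $(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ be centered and jointly Gaussian with nonsingular covariance. Its canonical variates form independent pairs $(\xi_i,\zeta_i)$ of standard Gaussians, with correlations $1>\rho_1\ge\rho_2\ge\dots\ge0$. We pad $\xi$ and $\zeta$ to a common length $d$ with independent coordinates, for which $\rho_i=0$. Encoders may use such coordinates as private randomness.

Encoders are measurable maps $f(\xi),g(\zeta)\in\mathbb R^m$. They are *whitened* if each has mean zero and covariance $I_m$. A pair is *$K$-leading* if $f$ depends only on $\xi_1,\dots,\xi_K$ and $g$ only on $\zeta_1,\dots,\zeta_K$. Here we always assume $1\le K\le\min(d_x,d_y)$. We write $\mathbb E_+$ for expectation over matched pairs and $\mathbb E_-$ for expectation over independent ones.

**Theorem 1** (Beyond quadratic losses and linear heads)**.** *Let $q=m(m+3)$ and $\mathcal L(f,g)=\mathbb E_+\Phi(f,g)$, where $\Phi$ is any Borel function with $|\Phi(u,v)|\le C(1+\|u\|^2+\|v\|^2)$.*

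*(i) For all square-integrable $f,g$ and all $\delta>0$, some $q$-leading pair has loss at most $\mathcal L(f,g)+\delta$ and preserves the mean and covariance of each encoder. In particular, the infimum over whitened pairs equals the infimum over whitened $q$-leading pairs.*

*(ii) Suppose $\rho_q>\rho_{q+1}$. The loss of every whitened minimizer is unchanged when the correlations $\rho_j$, $j>q$, are replaced by arbitrary values in $(-\rho_q,\rho_q)$, for example by zero.*

*(iii) For every $m$, there are such a $\Phi$ and a Gaussian pair for which the infimum over whitened $(q-1)$-leading pairs is strictly larger than the infimum over all whitened pairs.*

Theorem 1 (proved in Appendix A.2.3) needs neither convexity nor continuity. It covers $\ell_1$ and Huber alignment, cosine alignment after arbitrary projection heads, and latent prediction through any Lipschitz predictor. Trainable heads are handled by applying it to each head. Since part (i) preserves moments exactly, whitening may be replaced by any regularizer that depends on the two means and covariances.

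Part (ii) says that no minimizer profits from the discarded correlations. It cannot say that every minimizer is $q$-leading, because $\Phi$ may ignore an output coordinate.

**Takeaway** The number $q$ counts the scalar constraints in whitening, and each constraint can make at most one more canonical pair useful. Token-space generation has no such limit once its decoder is nonlinear. Even with $m=1$, the encoder can output the standardized index of a fine quantization of $x$, from which a decoder approximates all of $\mathbb E[y\mid x]$.

## 3 Losses with Negatives Also Select the Leading Variates

### 3.1 The Match Optimum Is Nonlinear but Stays on the Leading Variates

The match surrogate of [1], with weight $\lambda>0$ on the negatives, is
$$\mathcal L_\lambda(s)=\mathbb E_+(1-s)^2+\lambda\,\mathbb E_-s^2,\qquad s=f(\xi)^\top Mg(\zeta).$$
Their Theorem 1 takes $\lambda=1$. Pooling all pairs in a batch of size $B$ gives $\lambda=B-1$.

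Let $\mathcal S_m$ be the set of scores obtained from arbitrary whitened encoders and $M\in\mathbb R^{m\times m}$. Equivalently, $\mathcal S_m$ consists of all $f^\top g$ with $f,g$ centered and square-integrable. Let $\Pi_Ks$ be the conditional expectation of $s$, under independent pairs, given the first $K$ variates of both modalities.

Let $H_{\mathbf j}$ be the normalized Hermite products and $\rho^{\mathbf j}=\prod_i\rho_i^{j_i}$. Choose nonzero multi-indices $\mathbf j_1,\dots,\mathbf j_m$ with the $m$ largest values $\tau_r=\rho^{\mathbf j_r}$, in decreasing order, and set
$$s_0=\sum_{r\le m}\tau_rH_{\mathbf j_r}(\xi)H_{\mathbf j_r}(\zeta),\qquad V=\operatorname{Var}_+(s_0)<\infty .$$

**Theorem 2** (Match with unrestricted encoders)**.** *Let $\rho_m>0$ and $\mathcal L_\lambda^\star=\inf_{\mathcal S_m}\mathcal L_\lambda$.*

*(i) The infimum is attained, and every minimizing score is bounded and nonzero. Hence none comes from linear or block-structured encoders.*

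*(ii) Let $K=m(m+5)/2$. The infimum over $K$-leading pairs equals $\mathcal L_\lambda^\star$. If $\rho_K>0$, every $s\in\mathcal S_m$ satisfies*
$$\mathcal L_\lambda(s)-\mathcal L_\lambda^\star\ \ge\ \lambda\Big(1-\frac{\rho_{K+1}}{\rho_K}\Big)\,\mathbb E_-(s-\Pi_Ks)^2 .$$

*(iii) If $\Delta=\rho_m-\rho_{m+1}>0$ and $\lambda\ge4(V+m+1)/\Delta^2$, then every optimal pair of encoders is $m$-leading.*

The proof is in Appendix A.2.4. Part (i) shows that the encoder class in [1] excludes the true optimum for every such spectrum. Parts (ii) and (iii) locate that optimum. If $\rho_m\ge\rho_1^2$, we may take $V=\sum_{i\le m}\rho_i^2(1+\rho_i^2)\le2m$, so $\lambda\ge16m/\Delta^2$ suffices in (iii).

### 3.2 The Original Losses Obey a Dimension-Free Bound

Now let the encoders take values in the unit sphere of $\mathbb R^m$. Let $\ell$ be a loss on $B\ge2$ independent embedded pairs $(u_i,v_i)$. Suppose that moving every embedding by at most $\delta$ changes $\ell$ by at most $\Lambda\delta$. Let $R=\sup\ell-\inf\ell$, and let $\omega$ be the largest absolute mixed second difference of $\ell$ with respect to two different pairs of the batch. Define
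$$\Gamma=\min\{B(B-1)\omega,\ BR\},\qquad D_K=\sum_{i\le K}(1/\rho_i-1)^2 .$$

**Theorem 3** (Arbitrary batch losses)**.** *If $\rho_K>0$, then for every $\delta\in(0,1]$,*
$$\inf_{K\text{-leading}}\mathbb E\ell-\inf_{\text{all}}\mathbb E\ell\ \le\ \Lambda\delta+\frac{2\Gamma m\log(3/\delta)}{\sqrt{D_K}} .$$
*With $S_{ij}=\beta u_i^\top v_j$, $\beta>0$, and any bias $b$, the following values of $\Lambda$ and bounds on $\Gamma$ are valid.*

| Loss | $\ell$ | $\Lambda$ | Bound on $\Gamma$ |
|---|---|---|---|
| InfoNCE, or its symmetrization | $\frac1B\sum_i\big(\log\sum_je^{S_{ij}}-S_{ii}\big)$ | $4\beta$ | $\min\{5e^{4\beta},4\beta B\}$ |
| Sigmoid | $\frac1B\sum_i\log(1+e^{-S_{ii}-b})+\frac{\lambda}{B(B-1)}\sum_{i\ne j}\log(1+e^{S_{ij}+b})$ | $2(1+\lambda)\beta$ | $8\lambda\beta$ |

The proof is in Appendix A.2.5. If $\rho_1\le1-c$, then $D_K\ge c^2K$. For a fixed loss, the gap is then $O(\log K/\sqrt K)$, however many correlated directions are discarded.

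**Takeaway** Negative pairs make the optimal match encoders nonlinear, but the leading variates still suffice exactly. For the original losses they suffice approximately, at a rate that does not depend on the data dimension.

## 4 The Two-Sided Recovery Boundary Extends to Nonlinear Encoders

The entangled-shared model of [1] is
$$x=Q_x\big((s_c,\ s_e,\ C_xs_e+n_x)+\eta_x\big),$$
and likewise for $y$. The matrices $Q_a$ are orthogonal, and all latent blocks and noises are independent. We take the shared factors $s_c,s_e$ and the noises $\eta_a$ to be centered Gaussian with positive diagonal covariances. The nuisances $n_x,n_y$ may have any distribution.

The *clean coordinates* are those of $Q_x^\top x$ and $Q_y^\top y$ that carry $s_c$. Let $r_1\ge r_2\ge\cdots$ be their cross-modal correlations, extended by zeros. Let $\nu_a$ be the smallest noise variance on the other coordinates of modality $a$, and put
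$$\gamma_a=\frac{(1+\|C_a\|_2^2)\|\operatorname{Cov}s_e\|_2}{(1+\|C_a\|_2^2)\|\operatorname{Cov}s_e\|_2+\nu_a}.$$
Theorem 3(i) of [1] gives clean recovery for the linearized joint objectives when $\gamma_x\gamma_y<r_m^2$.

**Corollary 1** (Clean recovery with arbitrary encoders)**.**

*(i) Suppose $\gamma_x\gamma_y<r_{m(m+3)}^2$. For every loss in Theorem 1, restricting whitened encoders to the clean coordinates leaves the infimum unchanged. The loss of every whitened minimizer is unchanged when the non-clean block of $x$ is replaced by an independent copy.*

*(ii) Every optimal match score depends only on the clean coordinates if $\gamma_x\gamma_y<r_{m(m+5)/2}^2$. The same holds if $\gamma_x\gamma_y<r_m^2$ and $\lambda\ge4(V+m+1)/(r_m-\sqrt{\gamma_x\gamma_y})^2$, with $V$ computed from $r_1,\dots,r_m$.*

**Takeaway** With enough negatives, the recovery condition of [1] applies unchanged to unrestricted match encoders. For general losses, the same inequality applies at a later index.

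## 5 Conclusion & Limitations

Linearity of the optimal encoders depends on the loss and on the encoder class. Sufficiency of the leading canonical variates is much more general: it holds for every loss in Theorem 1, with the sharp count $m(m+3)$.

This count is informative only when the data have more than $m(m+3)$ correlated directions. The loss that attains it is built for the purpose, and familiar losses may need fewer variates. In particular, we do not determine whether $m$ variates always suffice for match at $\lambda=1$. Theorem 3 is approximate, and we do not claim that its rate is optimal. All results concern population losses with Gaussian shared factors.

## Appendix

### A.1 Related Work

**Spectral theory of paired views.** Nonlinear CCA for Gaussian pairs is solved by the Hermite expansion [5]. This expansion underlies the identifiability results of [6, 7] and Theorem 1 of [1]. It also shows that optimal encoders for quadratic alignment and linear latent prediction are $m$-leading whenever $\rho_m>\rho_{m+1}$. For linear encoders, [8] analyzes population contrastive losses on Gaussian data, and [9] compares alignment with prediction.

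**Dimension reduction in Gaussian space.** Testing an optimizer against translations is an idea from Gaussian isoperimetry [10, 16]. The closest work to ours is by Heilman and Tarter, who brought it to noise stability. For equal correlations, they reduce optimal pairs of $N$-cell partitions with fixed volumes to $2N-2$ dimensions [11], and joint laws on $N$ symbols to $N^2-1$ dimensions [12]. They also remark that their method should apply to general linear functionals of two partitions. Hwang et al. [13] treat ball-valued maps with an inner-product objective and a mean constraint. Approximate reductions for equal correlations and finite alphabets are obtained by random projection in [14, 15].

**What we add.** Our count depends on the number of moment constraints and not on the alphabet, so it applies to continuous embeddings with Borel losses. Unequal correlations make the translation directions orthogonal and determine which variates to keep. An entropy penalty supplies the regularity needed for the second variation. With Bessel's inequality, it also handles batch losses, at a cost logarithmic in the alphabet size. The lower bound uses the multi-bubble theorem [16] and the rotation arguments of [17, 18].

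### A.2 Proofs

**Shared notation.** Let $\mathcal N$ be the standard Gaussian measure and $(TF)(\xi)=\mathbb E_+[F(\zeta)\mid\xi]$. The same operator describes conditioning on $\zeta$. We have $TH_{\mathbf j}=\rho^{\mathbf j}H_{\mathbf j}$, so $T$ is compact and positive semidefinite on $L^2(\mathcal N)$. If $F$ is bounded, $TF$ is smooth with bounded derivatives. If $F$ is also smooth with bounded gradient, then $\partial_iTF=\rho_iT\partial_iF$.

#### A.2.1 Finite alphabets

A *soft pair* consists of probability vectors $a(\xi)\in\mathbb R^N$ and $b(\zeta)\in\mathbb R^{N'}$. Given $(\xi,\zeta)$, labels $k\sim a(\xi)$ and $l\sim b(\zeta)$ are drawn independently. Their joint law is $\pi=\mathbb E_+[ab^\top]$. A loss $\ell$ on $B$ label pairs has expectation $\mathcal P(\pi)$, a homogeneous polynomial of degree $B$ in $\pi$.

**Lemma 1.** *Fix a soft pair and $\delta>0$.*

*(a) Let $B=1$ and $t_k,t'_l\in\mathbb R^K$. Some deterministic $K$-leading pair has the same value of $\mathbb E[t_k+t'_l]$ and a loss larger by at most $\delta$.*

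*(b) Let $B\ge2$ and $\rho_K>0$. Some deterministic $K$-leading pair has a loss larger by at most $\Gamma\log(NN')/\sqrt{D_K}+\delta$.*

*Proof.* The law of $(\xi,\zeta)$ is continuous in $\rho$ in total variation, and its two marginals do not depend on $\rho$. We may therefore assume $\rho_1>\dots>\rho_d>0$. Discard labels of probability zero. In case (b), put $t=t'=0$. Let $\bar t$ be the initial value of $\mathbb E[t_k+t'_l]$, and call a soft pair *feasible* if it has this value.

**Step 1: an entropy penalty.** For $\varepsilon>0$, minimize over feasible pairs
$$J(a,b)=\mathcal P(\pi)+\varepsilon\mathcal H(a,b),\qquad\mathcal H=\mathbb E\sum_ka_k\log a_k+\mathbb E\sum_lb_l\log b_l .$$
The feasible set is convex and weakly compact in $L^2$. On it, $\pi$ is weakly continuous because $T$ is compact. The functional $\mathcal H$ is convex and continuous, hence weakly lower semicontinuous. So a minimizer $(a,b)$ exists. Since $-\log(NN')\le\mathcal H\le0$, its loss exceeds the initial loss by at most $\varepsilon\log(NN')$.

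**Step 2: the minimizer is a softmax.** Put $W=-\nabla\mathcal P(\pi)/\varepsilon$, $h=WTb$, and $h'=W^\top Ta$. Move from $(a,b)$ toward any feasible pair, expand $\mathcal P$ to first order, and use convexity of $\mathcal H$. This shows that $(a,b)$ also minimizes, over feasible pairs,
$$J_1(\tilde a,\tilde b)=\mathcal H(\tilde a,\tilde b)-\mathbb E[h^\top\tilde a]-\mathbb E[h'^\top\tilde b].$$
For $\mu\in\mathbb R^K$, let
$$\Psi(\mu)=\mathbb E\log\sum_ke^{h_k+\mu^\top t_k}+\mathbb E\log\sum_le^{h'_l+\mu^\top t'_l}-\mu^\top\bar t .$$
As $h,h'$ are bounded, $\Psi(\mu)\ge\max_{k,l}\mu^\top(t_k+t'_l-\bar t)-O(1)$. Zero is a convex combination of the vectors $t_k+t'_l-\bar t$ with all weights positive. Hence $\Psi$ is coercive on their span. It is constant in orthogonal directions, so it has a minimizer $\mu$.

The equation $\nabla\Psi(\mu)=0$ says that
$$a^*_k\propto e^{h_k+\mu^\top t_k},\qquad b^*_l\propto e^{h'_l+\mu^\top t'_l}$$
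is a feasible pair. For every feasible pair,
$$J_1(\tilde a,\tilde b)-J_1(a^*,b^*)=\mathbb E\,\mathrm{KL}(\tilde a\|a^*)+\mathbb E\,\mathrm{KL}(\tilde b\|b^*).$$
Thus $(a,b)=(a^*,b^*)$. In particular, $a$ and $b$ are smooth, have bounded derivatives, and are bounded away from zero.

**Step 3: translations are orthogonal.** On the sample $z=(\xi,\zeta,k,l)$, define
$$\phi_i=\partial_i\log a_k(\xi),\qquad\phi'_i=\partial_i\log b_l(\zeta),\qquad A_{ij}=\mathbb E_+[\partial_ia^\top W\partial_jb].$$
Given $(\xi,\zeta)$, the variables $\phi_i$ and $\phi'_j$ are centered and independent, so $\mathbb E\phi_i\phi'_j=0$.

By Step 2, $\partial_j\log a_k$ equals $\rho_j(WT\partial_jb)_k$ plus a term independent of $k$. Since $\sum_k\partial_ia_k=0$, this identity and its counterpart for $b$ give
$$\mathbb E\phi_i\phi_j=\rho_jA_{ij},\qquad\mathbb E\phi'_i\phi'_j=\rho_iA_{ij}.$$
Both left sides are symmetric in $i,j$. Hence $\rho_j^2A_{ij}=\rho_i\rho_jA_{ji}=\rho_i^2A_{ij}$, so $A$ is diagonal. Put
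$$w_i=\mathbb E\phi_i^2=\mathbb E\phi_i'^2=\rho_iA_{ii},\qquad I=\{i:w_i>0\}.$$
The functions $a$ and $b$ depend only on the coordinates in $I$.

**Step 4: the second variation bounds $|I|$.** For $c\in\mathbb R^I$, let $\dot a=\sum_ic_i\partial_ia$, $\dot b=\sum_ic_i\partial_ib$, and $\chi=\sum_ic_i(\phi_i+\phi'_i)$. For small $|u|$, the pair $(a+u\dot a,b+u\dot b)$ is soft. It is feasible provided
$$\mathbb E\sum_k\dot a_kt_k+\mathbb E\sum_l\dot b_lt'_l=0.\tag{A1}$$
The second derivative of $J$ at $u=0$ has three parts:

- The entropy contributes $2\varepsilon\sum_ic_i^2w_i$.
- The term $u^2\mathbb E_+[\dot a\dot b^\top]$ in $\pi$ contributes $-2\varepsilon\sum_ic_i^2w_i/\rho_i$.
- The Hessian of $\mathcal P$ contributes $\sum_{r\ne r'}\mathbb E[\ell\,\chi(z_r)\chi(z_{r'})]$, where $z_1,\dots,z_B$ are the samples in the batch.

Under (A1), minimality therefore gives
$$2\varepsilon\sum_{i\in I}c_i^2w_i(1/\rho_i-1)\le\sum_{r\ne r'}\mathbb E[\ell\,\chi(z_r)\chi(z_{r'})].\tag{A2}$$

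In case (a), the right side is zero. The $K$ linear equations (A1) thus have no nonzero solution, and $|I|\le K$. This holds for every $\varepsilon$, which we take small.

In case (b), condition (A1) is vacuous. The functions $\chi_i=(\phi_i+\phi'_i)/\sqrt{w_i}$, $i\in I$, are centered and orthogonal with squared norm $2$. Put $Z_i=\sum_{r\ne r'}\chi_i(z_r)\chi_i(z_{r'})$. Then (A2) gives $2\varepsilon(1/\rho_i-1)\le\mathbb E[\ell Z_i]$. We bound the Euclidean norm of $(\mathbb E[\ell Z_i])_{i\in I}$ in two ways.

First, the $Z_i$ are centered and orthogonal with squared norm $8B(B-1)$. Since $\operatorname{Var}\ell\le R^2/4$, Bessel's inequality gives the bound $\sqrt2BR$.

Second, fix $r\ne r'$. The products $\chi_i(z_r)\chi_i(z_{r'})$ are orthogonal with norm $2$. They are also orthogonal to any function that omits $z_r$ or $z_{r'}$. We may thus replace $\ell$ by its mixed difference relative to fixed labels, which is bounded by $\omega$. Applying Bessel's inequality and summing over $r\ne r'$ gives the bound $2B(B-1)\omega$.

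Consequently $\varepsilon^2\sum_{i\in I}(1/\rho_i-1)^2\le\Gamma^2$. The terms $(1/\rho_i-1)^2$ increase with $i$. Taking $\varepsilon$ slightly above $\Gamma/\sqrt{D_K}$ therefore forces $|I|\le K$.

**Step 5: moving to the leading variates.** Write $I=\{i_1<\dots<i_n\}$ and $\theta_r=\rho_{i_r}/\rho_r\le1$. The pairs $(\xi_{i_r},\zeta_{i_r})$ have the same joint law as $(\theta_r\xi_r+\sqrt{1-\theta_r^2}\,G_r,\ \zeta_r)$, with independent standard Gaussians $G_r$. Substituting and averaging over $G$ gives a soft $K$-leading pair with the same $\pi$, which we again call $(a,b)$.

To remove the randomness, take refining finite partitions that generate the Borel sets of $\mathbb R^K$. Split each cell $E$ into pieces of measure $\int_Ea_k\,d\mathcal N$, and output $k$ on the $k$-th piece. Do the same for $b$. These deterministic pairs have the same label marginals as $(a,b)$ and converge weakly to it. Their losses therefore converge to its loss. ∎

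#### A.2.2 General encoders

**Lemma 2.** *Let $\Phi$ and $t,t':\mathbb R^m\to\mathbb R^K$ be Borel, with $t(f)$ and $t'(g)$ integrable. Suppose $|\Phi(f(\xi),g(\zeta))|\le w(\xi)+w'(\zeta)$ for finite, integrable $w,w'$. For every $\delta>0$, some finite-valued $K$-leading pair preserves $\mathbb E[t(f)+t'(g)]$ and increases $\mathbb E_+\Phi$ by at most $\delta$.*

*Proof.* Take refining finite partitions that generate the Borel sets of $\mathbb R^d$. Resample $\xi$ and $\zeta$ independently within their cells, according to $\mathcal N$, before applying $f$ and $g$.

The resampled pair has standard Gaussian marginals. Its density relative to $\mathcal N\otimes\mathcal N$ is the cellwise average of the original density, and converges to that density in $L^1$ by martingale convergence. The bound $w+w'$ and the fixed marginals give uniform integrability. So the resampled loss is within $\delta/2$ of the original for a fine enough partition.

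This loss equals
$$\sum_{E,E'}\mathbb P(\xi\in E,\zeta\in E')\iint\Phi(f,g)\,d\mu_E\,d\mu'_{E'},$$
where $\mu_E,\mu'_{E'}$ are the resampling laws. Both it and $\mathbb E\,t(f)$ are affine in each $\mu_E$. The mean of an integrable $\mathbb R^{K+1}$-valued function is a finite convex combination of its values. We can thus replace each $\mu_E$ by a finitely supported law while preserving both quantities. Next do the same for each $\mu'_{E'}$. The result is a soft pair with finitely many output values, and Lemma 1(a) applies. ∎

#### A.2.3 Proof of Theorem 1

**Part (i).** Apply Lemma 2 with $t(u)=(u,uu^\top,0,0)$ and $t'(v)=(0,0,v,vv^\top)$. These lie in a space of dimension $2m+m(m+1)=q$.

**Part (ii).** Let $(f,g)$ be a whitened minimizer with loss $\mathcal L^\star$. Consider a second Gaussian pair $(\xi',\zeta)$, with correlations $\rho_1,\dots,\rho_q,\rho_q,\dots,\rho_q$. Every $q$-leading pair has the same loss in both models. By (i), the whitened infimum in the second model is also $\mathcal L^\star$, even with private randomness.

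Let $\kappa(z',z)$ be the Lebesgue density of a coupling of two standard Gaussians on $\mathbb R^{d-q}$. In the second model, draw $z$ from $\kappa$ given $z'=\xi'_{>q}$, and output $f(\xi'_{\le q},z)$. This encoder is whitened. Its loss with $g$ is $\int c\kappa\ge\mathcal L^\star$, where
$$c(z',z)=\mathbb E\big[\Phi(f(\xi'_{\le q},z),g(\zeta))\mid\xi'_{>q}=z'\big].$$
The growth bound gives $c\in L^1(\mathcal N\otimes\mathcal N)$.

The Gaussian coupling $\kappa_0$ with correlations $\rho_j/\rho_q<1$ reproduces the original model, so $\int c\kappa_0=\mathcal L^\star$. Its density is positive and continuous. Let $\varphi,\psi$ be bounded and compactly supported, with zero integrals. Then $\kappa_0+u\varphi(z')\psi(z)$ is a coupling density for small $u$ of either sign. Hence $\iint c\varphi\psi=0$ for all such $\varphi,\psi$.

It follows that $c(z',z)=c_1(z')+c_2(z)$ almost everywhere, with $c_1,c_2\in L^1(\mathcal N)$. So $\int c\kappa$ is the same for all coupling densities. Taking other Gaussian couplings proves (ii).

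**Part (iii).** We use Theorems 1.1 and 1.2 of Milman and Neeman [16]. Among partitions of $\mathbb R^q$ into $q+1$ cells with prescribed positive Gaussian measures, the total Gaussian perimeter $\frac12\sum_k\operatorname{Per}(A_k)$ is minimized by the Voronoi cells of $q+1$ equidistant points. Up to null sets, there are no other minimizers. These cells are cones that contain no line.

*Construction.* Let $Y(u,v)=(u,uu^\top-I,v,vv^\top-I)\in\mathbb R^q$. For standard Gaussian $(u,v)$, this vector has mean zero and lies in any fixed hyperplane with probability zero. So zero is interior to the convex hull of its range.

Draw an infinite independent Gaussian sample. Almost surely it is dense, its $u$-values are distinct, its $v$-values are distinct, and any $q$ of its $Y$-values are linearly independent. By Carathéodory's theorem, there are sample points $(u_k,v_k)$ with affinely independent $Y$-values, and weights $p_k>0$ summing to one, such that $\sum_kp_kY(u_k,v_k)=0$. Linear independence forces exactly $q+1$ points, which we index by $0,\dots,q$. Define
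$$\Phi(u_k,v_l)=\mathbf 1\{k\ne l\},\qquad\Phi(u,v)=1+\|u\|^2+\|v\|^2\ \text{ elsewhere}.$$
Take $d_x=d_y=q$, with all correlations equal to $\cos\theta$. Let $P^\star$ be the least total perimeter for the measures $(p_k)$.

*Rotation estimates.* Let $X_t=X\cos t+X'\sin t$ for independent standard Gaussians $X,X'$, and put $N_\theta(F)=\mathbb E|F(X_0)-F(X_\theta)|$. Let $U_r$ be the operator $T$ with all correlations equal to $r$, and let $c_0=\sqrt{2/\pi}$. Then
$$N_{n\theta}(F)\le nN_\theta(F),\qquad N_\theta(U_rF)\le N_\theta(F),\qquad N_\theta(F)\le c_0\theta\,\mathbb E\|\nabla F\|.\tag{A3}$$
The first is the triangle inequality. The second is Jensen's inequality, applied after mixing the path with an independent copy. The third, for smooth $F$, holds because $dX_t/dt$ is standard Gaussian and independent of $X_t$. We also use the standard formula $\operatorname{Per}(A)=\lim_{r\uparrow1}\mathbb E\|\nabla U_r\mathbf 1_A\|$.

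Set $f=u_k$ and $g=v_k$ on the cells $A_k$ of a minimizing partition. This pair is whitened, and its loss is $\frac12\sum_kN_\theta(\mathbf 1_{A_k})\le c_0\theta P^\star$.

*A contradiction in dimension $q-1$.* Suppose (iii) fails for every $\theta_n=2^{-n}$. Then there are whitened pairs $(f_n,g_n)$ on $\mathbb R^{q-1}$ with loss at most $e_n=c_0\theta_nP^\star+\theta_n^2$.

Off the points $(u_k,v_k)$, the loss $\Phi$ is at least a constant multiple of $1+\|Y\|$. Since $\mathbb EY(f_n,g_n)=0$, affine independence gives $\mathbb P((f_n,g_n)=(u_k,v_k))\to p_k$.

Let $A^n_k=\{f_n=u_k\}$ for $k\ge1$, and let $A_0^n$ be the remainder. Define $B^n_k$ from $g_n$ in the same way. The loss is at least $1-\sum_k\langle\mathbf 1_{A^n_k},T\mathbf 1_{B^n_k}\rangle$. As $T$ is positive semidefinite, one of the two partitions, which we call $A^n$, satisfies
$$\tfrac12\sum_kN_{\theta_n}(\mathbf 1_{A^n_k})=1-\sum_k\langle\mathbf 1_{A^n_k},T\mathbf 1_{A^n_k}\rangle\le e_n .$$
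For $j\le n$, (A3) then gives
$$\|\mathbf 1_{A^n_k}-U_{\cos\theta_j}\mathbf 1_{A^n_k}\|_1\le N_{\theta_j}(\mathbf 1_{A^n_k})=O(\theta_j),$$
uniformly in $n$. Each $U_{\cos\theta_j}$ is compact. So a subsequence converges in $L^1$ to a partition $A^\infty$ of $\mathbb R^{q-1}$ with measures $p_k$.

Fix $r<1$. The functions $F^n_k=U_r\mathbf 1_{A^n_k}$ have uniformly bounded first and second derivatives. Taylor expansion gives
$$N_{\theta_n}(F^n_k)=c_0\theta_n\mathbb E\|\nabla F^n_k\|+O_r(\theta_n^2).$$
Their gradients converge pointwise along the subsequence. With the second inequality in (A3), this yields $\frac12\sum_k\mathbb E\|\nabla U_r\mathbf 1_{A^\infty_k}\|\le P^\star$.

Letting $r\uparrow1$, we find that $(A^\infty_k\times\mathbb R)_k$ minimizes perimeter in $\mathbb R^q$. Its cells are invariant along a line, which contradicts the uniqueness theorem. ∎

#### A.2.4 Proof of Theorem 2

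Averaging over a padded coordinate strictly lowers a finite loss unless the score ignores that coordinate. Padding therefore does not change the minimizers.

**Part (i).** A minimizing sequence is bounded in the Hilbert norm $(\mathbb E_+s^2+\mathbb E_-s^2)^{1/2}$, so a subsequence converges weakly. Weak limits preserve centering. They also preserve rank at most $m$, which is the vanishing of all $(m+1)$-minors of the matrices $(\mathbb E_-[s\varphi_i(\xi)\psi_j(\zeta)])_{ij}$. By weak lower semicontinuity, the limit is a minimizer.

Let $s$ be any minimizer. A small multiple of $\xi_1\zeta_1$ has loss below $1$, so $s\ne0$. Its singular value decomposition gives $s=f^\top g$, where $f,g$ are centered and have the same covariance $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Here $n\le m$ and $\sigma_1\ge\dots\ge\sigma_n>0$.

For fixed $g$, the loss is $1+\mathbb E[f^\top Gf-2f^\top Tg]$, where $G=T(gg^\top)+\lambda\Sigma\succeq\lambda\Sigma$. The matrix $\mathbb EG^{-1}$ is invertible, so we can choose $\mu$ with $\mathbb E[G^{-1}(Tg-\mu)]=0$. Completing the square over centered $f$ shows that
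$$Gf=Tg-\mu.\tag{A4}$$
Taking expectations gives $\mu=\mathbb E_+[(1-s)g]$. By Bessel's inequality, $\mu^\top\Sigma^{-1}\mu\le\mathbb E_+(1-s)^2\le1$.

By (A4), $f(\xi)$ minimizes $u\mapsto1+u^\top Gu-2u^\top(Tg-\mu)$. Comparison with $u=0$ gives
$$\mathbb E_+[(1-s)^2\mid\xi]+\lambda f^\top\Sigma f+2\mu^\top f\le1 .$$
Hence $f$ is bounded. Also $\lambda f^\top\Sigma f+2\mu^\top f\ge-1/\lambda$, so
$$\mathbb E_+[(1-s)^2\mid\xi]\le1+1/\lambda.\tag{A5}$$
The same conclusions hold for $g$ and $\zeta$, so $s$ is bounded. Linear and block-structured encoders give centered polynomial scores, which are unbounded unless they vanish.

**Part (ii).** Pad the bounded minimizer with zeros to width $m$. Apply Lemma 2 with
$$\Phi(u,v)=(1-u^\top v)^2,\qquad t(u)=(u,0,uu^\top),\qquad t'(v)=(0,v,vv^\top).$$
These statistics have dimension $2m+m(m+1)/2=K$. The resulting $K$-leading encoders are centered, and their covariances satisfy $\Sigma'+\Sigma''=2\Sigma$. The negative term does not increase, because
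$$\operatorname{tr}(\Sigma'\Sigma'')\le\tfrac14\|\Sigma'+\Sigma''\|_F^2=\operatorname{tr}(\Sigma^2)=\mathbb E_-s^2 .$$
This proves the first claim for every spectrum.

In particular, the optimal value is still $\mathcal L_\lambda^\star$ for the pair $(\xi',\zeta')$ in which every correlation after the $K$-th is raised to $\rho_K$. Put $\theta_j=1$ for $j\le K$ and $\theta_j=\sqrt{\rho_j/\rho_K}$ for $j>K$. We can realize $\xi_j$ and $\zeta_j$ by adding independent Gaussian noises of variance $1-\theta_j^2$ to $\theta_j\xi'_j$ and $\theta_j\zeta'_j$.

Now let $s\in\mathcal S_m$ have finite loss. The score $s'=\mathbb E[s\mid\xi',\zeta']$ is centered and has rank at most $m$. By Jensen's inequality, its positive term in the new model is at most that of $s$ in the original model. Each Hermite coefficient of $s$ is multiplied by $\theta^{\mathbf j}\theta^{\mathbf j'}$, so
$$\mathbb E_-s^2-\mathbb E_-s'^2\ge(1-\rho_{K+1}/\rho_K)\,\mathbb E_-(s-\Pi_Ks)^2 .$$
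Since $s'$ has loss at least $\mathcal L^\star_\lambda$, the stated inequality follows.

**Part (iii).** Let $s$ be a minimizer, and let $\sigma\in\mathbb R^m$ list its singular values, padded with zeros. Von Neumann's trace inequality gives $\mathbb E_+s\le\sigma^\top\tau$. Therefore
$$\mathcal L_\lambda(s)\ge\psi(\sigma):=(1-\sigma^\top\tau)_+^2+\lambda\|\sigma\|^2 .$$
The function $\psi$ is $2\lambda$-strongly convex. It is minimized at $c\tau$, where $c=1/(\lambda+\|\tau\|^2)$. The competitor $cs_0$ has loss $\psi(c\tau)+c^2V$. Hence $\lambda\|\sigma-c\tau\|^2\le c^2V$.

We have $\tau_m\ge\rho_m$, $\|\tau\|^2\le m$, and $\sqrt{V/\lambda}\le\Delta/2$. The assumption on $\lambda$ also gives
$$(1+m/\lambda)\sqrt{1+1/\lambda}\le1+(m+1)/\lambda\le1+\Delta/4 .$$
Together these yield
$$\lambda\sigma_m\ge\frac{\rho_m-\Delta/2}{1+m/\lambda}>\rho_{m+1}\sqrt{1+1/\lambda}.\tag{A6}$$

Since $f$ and $g$ are bounded, (A4) and its counterpart show that they are smooth with bounded derivatives. Fix $j>m$ and put $\dot f=\partial_jf$, $\dot g=\partial_jg$. Differentiating (A4) gives
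$$G\dot f+\rho_jT(\dot gg^\top+g\dot g^\top)f=\rho_jT\dot g .$$
Take the inner product with $\dot f$, take expectations, and add the symmetric identity. With $\alpha=\dot f^\top g$ and $\alpha'=f^\top\dot g$, we obtain
$$\lambda\,\mathbb E[\dot f^\top\Sigma\dot f+\dot g^\top\Sigma\dot g]+\mathbb E_+[\alpha^2+\alpha'^2+2\rho_j\alpha\alpha']=2\rho_j\,\mathbb E_+[(1-s)\dot f^\top\dot g].$$
The second term on the left is nonnegative. On the right, use $2|\dot f^\top\dot g|\le\|\dot f\|^2+\|\dot g\|^2$ and both versions of (A5). This gives
$$\big(\lambda\sigma_m-\rho_j\sqrt{1+1/\lambda}\big)\,\mathbb E\big[\|\dot f\|^2+\|\dot g\|^2\big]\le0 .$$
By (A6), $\dot f=\dot g=0$, so $(f,g)$ is $m$-leading. Finally, $s$ has rank exactly $m$. Any other width-$m$ encoders that produce $s$ are therefore invertible linear images of $f$ and $g$. ∎

#### A.2.5 Proof of Theorem 3

Round both encoders to a $\delta$-net of the sphere with at most $(3/\delta)^m$ points. This costs at most $\Lambda\delta$, and Lemma 1(b) then gives the bound.

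It remains to check the table. Moving the embeddings by $\delta$ changes each score by at most $2\beta\delta$, which gives both values of $\Lambda$.

**InfoNCE.** The loss lies within $2\beta$ of $\log B$, so $R\le4\beta$. Consider a mixed difference in pairs $r$ and $r'$. The terms $S_{ii}$ contribute zero. Every row sum is at least $Be^{-\beta}$, and every entry is at most $e^\beta$. A row outside $\{r,r'\}$ therefore contributes at most $e^{4\beta}/B^2$, by the second derivative of the logarithm. Each of rows $r$ and $r'$ contributes at most $2e^{2\beta}/B$, by the first derivative. Averaging over rows gives $\omega\le5e^{4\beta}/B^2$. Symmetrization preserves these bounds.

**Sigmoid.** Only the terms $(r,r')$ and $(r',r)$ contribute to a mixed difference. Each logarithm has oscillation at most $2\beta$, hence mixed difference at most $4\beta$. Thus $B(B-1)\omega\le8\lambda\beta$. ∎

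#### A.2.6 Proof of Corollary 1

Let $(x^\circ,y^\circ)$ be the Gaussian pair obtained by setting $n_x=n_y=0$. Its clean and non-clean blocks are independent. The clean block has canonical correlations $r_i$. Those of the non-clean block are at most $\sqrt{\gamma_x\gamma_y}$, by [1, Eq. (A92)]. So if $\gamma_x\gamma_y<r_K^2$, we have $\rho_K=r_K$, and the first $K$ canonical pairs can be taken to be standardized clean coordinates.

Each nuisance can be generated from a private padded coordinate. Every encoder pair for $(x,y)$ is thus an encoder pair in the padded Gaussian model. Conversely, encoders of the clean coordinates are available in both models. By Theorem 1(i), Theorem 2(ii), or Theorem 2(iii), the two models have the same infimum in each case, with ties treated below. Minimizers for $(x,y)$ are therefore minimizers in the Gaussian model.

Ties among clean correlations cause no difficulty:

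- For (i), run the proof of Theorem 1(ii) on the non-clean and padded indices only, leaving the clean coordinates unchanged. Their correlations are strictly below $\rho_q$, and raising them to $\rho_q$ does not change the top $q$ correlations.
- For the first claim of (ii), run the proof of Theorem 2(ii) on those same indices.
- For the second claim of (ii), run the proof of Theorem 2(iii) with $\sqrt{\gamma_x\gamma_y}$ in place of $\rho_{m+1}$. It gives $\partial_jf=\partial_jg=0$ for every non-clean or padded index $j$. All Gaussian minimizers are then clean, so they are available for $(x,y)$ and are exactly its minimizers. ∎
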